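# Rank conditions and convergence rates in non-exchangeable latent-variable models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonhomme, Jochmans and Robin estimate the conditional moments of a $K$-type mixture at the root-$N$ rate from three conditionally independent measurements. One measurement may be coarse, but a matrix of cross-moments of the other two must have rank $K$. We study what remains when this rank condition is replaced by identification, assuming that $K$ is known and that likelihood ratios between types are bounded. The root-$N$ rate survives at rank $K-1$ and can fail at rank $K-2$. It always holds when the third measurement is binary. When that measurement takes three values we construct, for infinitely many $K$, identified models whose local minimax rate is $N^{-1/(2d)}$ with $d\ge\exp(cK^2/\log K)$. We also show that $d\le 5^{3K^2}$ under our assumptions, so the construction is optimal up to a factor of order $\log K$ in $\log d$.

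**JEL codes:** C13, C14, C38

**Keywords:** Finite mixtures, rank condition, local identification, minimax rates, tensor decompositions

## 1 Introduction

Repeated measurements are a standard source of information about unobserved types. Bonhomme, Jochmans and Robin (2017; BJR hereafter) show that three of them suffice to estimate type-specific moments by weighted averages, at the parametric rate. Their method requires that $A=\mathbb E[\Psi(Y_1)\Psi(Y_2)']$ have rank equal to the number of types $K$, for some vector of functions $\Psi$. The third measurement only has to distinguish the types.

This rank condition fails when, for instance, a survey has fewer response categories than there are types. The model may nevertheless be identified (Kruskal, 1977; Allman et al., 2009; Domanov and De Lathauwer, 2013). One may therefore hope that the condition is needed only by a particular algorithm, and that identification alone delivers a reasonable rate.

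In this paper we examine this hope for identified models with bounded likelihood ratios between types. We obtain two main results. First, the required rank can be lowered by one, and no further: root-$N$ estimation is possible whenever $A$ has rank $K-1$, while a five-type model with rank three does not allow it. Second, without a rank condition, the support of the coarse measurement is decisive. With two points of support the rate is always root-$N$. With three, halving the estimation error may require multiplying the sample size by $4^d$, where $\log d$ is of order at least $K^2/\log K$. This nearly matches an upper bound of order $K^2$ that holds for all supports.

The closest positive result is that of Bhaskara et al. (2014), who prove Lipschitz stability under Kruskal's condition. That condition fails whenever $Y_3$ takes three values and the conditional distributions of both $Y_1$ and $Y_2$ are linearly dependent. Jiang and Sidiropoulos (2004) characterize uniqueness when one measurement has full rank. First-order degeneracy of tensor decompositions is studied by Breiding and Vannieuwenhoven (2018) and Ballico et al. (2020). Slow rates are known in parametric mixtures when components merge (Heinrich and Kahn, 2018) or at singular points of special families (Ho and Nguyen, 2019). In our examples the types are distinct and all probabilities are positive.

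The proofs borrow from several areas. The role of conics at rank $K-1$ parallels the theory of bipartite frameworks of Bolker and Roth (1980). Adjoining rank-one slices to a tensor is a device from Håstad (1990), which Shitov (2016) and Schaefer and Štefankovič (2018) use to encode polynomial systems. In those encodings all three dimensions grow. Ours keeps one dimension equal to three, yields a globally identified model, and carries $R^2$ unknowns with $O(R)$ types. The last feature lets us apply a theorem of Pierre (1992) on context-free languages.

Section 2 sets out the framework and an example. Section 3 states the results and Section 4 gives two extensions. Proofs are in the Appendix.

## 2 Framework and an example

A model $\theta$ with $K\ge2$ types consists of proportions $\pi_k\ge0$ summing to one and univariate cdfs $F_{km}$, $m=1,2,3$. We observe $N$ independent draws from

$$F_\theta(y_1,y_2,y_3)=\sum_{k=1}^K\pi_kF_{k1}(y_1)F_{k2}(y_2)F_{k3}(y_3).$$

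The number $K$ is known, and $\Theta_K$ is the set of all such models. We write $\mathbb E_k$ for expectation given type $k$ and $\|\cdot\|$ for the supremum norm. The loss is

$$\rho(\tilde\theta,\theta)=\min_{\text{relabelings}}\ \max_{k,m}\ \max\big\{|\tilde\pi_k-\pi_k|,\ \|\tilde F_{km}-F_{km}\|\big\}.$$

We make two assumptions on the true model.

**Assumption 1** (Identification). *If $\tilde\theta\in\Theta_K$ and $F_{\tilde\theta}=F_\theta$, then $\rho(\tilde\theta,\theta)=0$.*

**Assumption 2** (Overlap). *For all $k,l,m$, the likelihood ratio $dF_{km}/dF_{lm}$ exists and is bounded.*

Assumption 1 implies that all $\pi_k$ are positive. Assumption 2 excludes identification through support restrictions or tails. It holds for finitely supported measurements with positive cell probabilities, but not for Gaussian location mixtures.

**Example 1** (Five types, rank three). Let $K=5$, with equal proportions. Let the $F_{k1}$ be linearly independent and satisfy Assumption 2. Put

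$$(v_1,\dots,v_5)=\big((0,0),(0,1),(1,1),(1,-1),(1,0)\big),$$

and let $u_k=v_k$ except that $u_5=(-1,0)$. To $z\in\mathbb R^2$ associate the probability vector $\frac13(1,1,1)+\frac19(z_1,z_2,-z_1-z_2)$. Given type $k$, let $Y_2$ and $Y_3$ have the distributions associated with $u_k$ and $v_k$. The largest attainable rank of $A$ is $K-2$. Appendix A.4 shows that this model is identified and that its local minimax rate is no faster than $N^{-1/4}$.

## 3 Rates of convergence

### 3.1 The order of identification

Define the *order* $d(\theta)$ as the smallest $d\ge1$ such that, for some constant $C$,

$$\rho(\tilde\theta,\theta)\le C\|F_{\tilde\theta}-F_\theta\|^{1/d}\qquad\text{for all }\tilde\theta\in\Theta_K.\tag{3.1}$$

The order determines the rate of a two-step estimator. In the first step, let $\hat\theta$ minimize over $\Theta_K$, up to $1/N$, the supremum distance to the empirical cdf. In the second step, for $z_1,\dots,z_K\in\mathbb R^2$ let

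$$\hat H_{jk}=\hat\pi_k\hat F_{k1}(z_{j1})\hat F_{k2}(z_{j2}),$$

and choose the $z_j$ so that $|\det\hat H|$ is at least half its supremum. Estimate $\mathbb E_k\varphi(Y_3)$ by the sample mean of $\hat\tau_k(Y_1,Y_2)\varphi(Y_3)$, where

$$\hat\tau_k(y)=\sum_j(\hat H^{-1})_{kj}\mathbf 1\{y\le z_j\}.$$

The other measurements are treated symmetrically. This estimator serves to establish rates, and we make no claim about its computational cost.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Then $d=d(\theta)$ exists and $d\le5^{3K^2}$. Put $r_N=N^{-1/(2d)}$, and call a sequence $\theta_N\in\Theta_K$ local if $\|F_{\theta_N}-F_\theta\|=O(N^{-1/2})$.*

*(i) Under every local sequence, $\rho(\hat\theta,\theta_N)=O_p(r_N)$. Under $\theta$, the weighted averages have error $O_p(r_N)$, up to labeling, whenever $\mathbb E\varphi(Y_m)^2<\infty$.*

*(ii) There are $c>0$ and a local sequence $\theta_N$ such that, for large $N$, every estimator $\check\theta$ satisfies*

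$$\max_{\vartheta\in\{\theta,\theta_N\}}\Pr{}_\vartheta\big(\rho(\check\theta,\vartheta)\ge cr_N\big)\ge\tfrac13.$$

We call $r_N$ the local minimax rate.

### 3.2 Lowering the rank by one

**Proposition 2.** *Let Assumptions 1 and 2 hold. If each of the families $(F_{k1})_k$ and $(F_{k2})_k$ spans a space of dimension at least $K-1$, then $d(\theta)=1$. This is the case if $A$ has rank at least $K-1$, and also if $Y_3$ is binary.*

The proof views the $F_{k3}$ as points of an affine space. First-order identification can fail in only three ways: two points coincide, the types involved in one linear dependence lie on a line, or the types involved in the two dependences lie on a plane conic. In each case we exhibit observationally equivalent models arbitrarily close to $\theta$. By Example 1, $K-1$ cannot be replaced by $K-2$.

### 3.3 A measurement with three values

Consider equations in a real $R\times R$ matrix $U$, with real $R\times R$ coefficients,

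$$S_lU=UP_l+UQ_lU,\qquad l=1,\dots,\nu.\tag{3.2}$$

By adding trivial equations we may take $\nu\ge3$ and $S_1=P_1=Q_1=0$. Say that the system has *contact* $d\ge1$ if $U=0$ is an isolated solution and there are matrices $U(t)$, with $|U(t)|\asymp t$ as $t\downarrow0$, that satisfy it up to $O(t^d)$.

**Proposition 3.** *If such a system has contact $d$, there is a model with $K=(17\nu-16)R$ types that satisfies Assumptions 1 and 2 and has order at least $d$. In this model $Y_1$ and $Y_2$ have finite support and $Y_3$ takes three values.*

A fixed number of matrix equations can have very high contact. This gives the lower bound.

**Proposition 4.** *There are $c>0$ and an integer $K_0$ such that, for every sufficiently large multiple $K$ of $K_0$, some $K$-type model with three-valued $Y_3$ satisfies Assumptions 1 and 2 and has*

$$d(\theta)\ge\exp(cK^2/\log K).$$

This is a worst-case statement about specially constructed models. We do not know whether the factor $\log K$ separating Propositions 1 and 4 can be removed.

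## 4 Extensions

### 4.1 Alternatives of full rank

The alternatives $\theta_N$ in Proposition 1(ii) can be chosen to satisfy BJR's identifying conditions. Mix their $F_{k1}$ and $F_{k2}$ with weight $\eta_N=o(1/N)$ on $K$ linearly independent distributions. Both families become linearly independent for all but finitely many values of $\eta_N$, and the law of the sample changes by $o(1)$ in total variation. The $F_{k3}$ are distinct for large $N$ by Lemma 1 below. The lower bound therefore does not rely on unidentified alternatives.

### 4.2 Regime-switching models

In a three-period hidden Markov model the outcomes are independent given the middle state. Suppose that the first and last emission families are linearly independent and that both transition matrices have rank at least $K-1$. Suppose also that the mixture over the middle state satisfies Assumptions 1 and 2. Then Proposition 2 applies with $Y_2$ and $Y_3$ exchanged. The middle-period state probabilities and emission distributions are thus root-$N$ estimable, even if both transition matrices are singular.

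## Appendix

### A.1 Preliminaries

Let $V_m$ be the span of $(F_{km})_k$. Write $a_k=\pi_kF_{k1}$, $b_k=F_{k2}$ and $c_k=F_{k3}$, so that $F_\theta$ is the tensor $T=\sum_ka_k\otimes b_k\otimes c_k$. The *mass* of an element of $V_m$ is its value at $+\infty$.

By Assumption 2, all elements of $V_1,V_2,V_3$ near $a_k,b_k,c_k$ represent positive measures. Assumption 1 therefore implies that the decomposition is *isolated*: every decomposition of $T$ with nearby factors in these spaces has the same rank-one terms.

**Lemma 1.** *In an isolated decomposition:*

*(a) each of the families $(a_k\otimes b_k)$, $(a_k\otimes c_k)$ and $(b_k\otimes c_k)$ is linearly independent;*

*(b) the $c_k$ are distinct;*

*(c) if $\sum_k\alpha_ka_k=0$ with $\alpha\ne0$, the points $\{c_k:\alpha_k\ne0\}$ are not collinear. The same holds for relations among the $b_k$.*

*Proof.* In each case a failure gives a different nearby decomposition.

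(a) If $\sum\gamma_kb_k\otimes c_k=0$, replace $a_k$ by $a_k+t\gamma_ka_1$. The other cases are symmetric.

(b) If $c_1=c_2$, replace $a_1$ by $a_1+ta_2$ and $b_2$ by $b_2-tb_1$.

(c) Suppose $\alpha_1\ne0$ and $c_k=c_1+z_ke$ on the support of $\alpha$. Put $\lambda_k=t\alpha_k/\{\alpha_1(t-z_k)\}$ on that support and $\lambda_k=0$ elsewhere. Then $\lambda_1=1$, the other $\lambda_k$ are $O(t)$, and

$$\sum_k\lambda_ka_k\otimes c_k=\Big(\sum_k\lambda_ka_k\Big)\otimes(c_1+te).$$

Replace $(a_1,c_1)$ by $(\sum\lambda_ka_k,\ c_1+te)$, and $b_k$ by $b_k-\lambda_kb_1$ for $k\neq1$. ∎

### A.2 Proof of Proposition 1

**The exponent.** Let $x$ collect perturbations of the factors within $V_1,V_2,V_3$ that preserve the masses of each $b_k$, each $c_k$ and $\sum a_k$. It has at most $3K^2$ coordinates. A small $x$ defines a model $\theta_x$ with tensor $T_x$, and $\rho(\theta_x,\theta)\asymp|x|$.

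In any Euclidean norm, $f(x)=|T_x-T|^2$ is a polynomial of degree at most six with an isolated zero at the origin. The function $t\mapsto\min_{|x|=t}f(x)$ is semialgebraic and positive for small $t>0$. It is therefore of exact order $t^{2d}$ for some $d\ge1$.

Gwoździewicz (1999) proves that a real polynomial of degree $\delta$ in $n$ variables with an isolated zero at the origin satisfies $|f(x)|\gtrsim|x|^{(\delta-1)^n+1}$ nearby. Hence $d\le5^{3K^2}$.

**Inequality (3.1).** Since $\rho\le1$, it suffices to consider sequences $\tilde\theta$ with $\epsilon=\|F_{\tilde\theta}-F_\theta\|\to0$. By Helly's theorem, along a subsequence the proportions converge and the component cdfs converge at every point. The increments of $\tilde\pi_k\tilde F_{km}$ over intervals, including half-lines, exceed those of the marginal cdf of $Y_m$ by at most $2\epsilon$. So every limiting component with positive proportion is a cdf. By Assumption 1 the limit is $\theta$, after relabeling.

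Let $\Pi_m$ be a projection onto $V_m$ defined by interpolation at finitely many points, including $+\infty$. Projecting the components of $\tilde\theta$ gives a perturbation $x\to0$ with $|T_x-T|=O(\epsilon)$. Thus $|x|=O(\epsilon^{1/d})$. Applying only $\Pi_2\otimes\Pi_3$ to $F_{\tilde\theta}-F_\theta$ now gives, uniformly in $y$,

$$\sum_k\{\tilde\pi_k\tilde F_{k1}(y)-\pi_kF_{k1}(y)\}\,b_k\otimes c_k=O(\epsilon^{1/d}).$$

By Lemma 1(a) each coefficient is $O(\epsilon^{1/d})$. The same argument applies to $m=2,3$, which proves (3.1). The minimizers $x_t$ of $f$ on $|x|=t$ show that no smaller $d$ works.

**Part (i).** The empirical cdf has error $O_p(N^{-1/2})$ uniformly over all distributions. The claim about $\hat\theta$ follows from (3.1) and the triangle inequality.

By Lemma 1(a), the supremum of $|\det\hat H|$ has a positive limit, so $\hat H^{-1}=O_p(1)$. The functions $\mathbf 1\{(y_1,y_2)\le z\}\varphi(y_3)$ form a VC class with square-integrable envelope. Their sample means at $z_1,\dots,z_K$ therefore equal $\hat H(\mathbb E_k\varphi(Y_3))_k+O_p(r_N)$, as required.

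**Part (ii).** The tensor $T_{x_t}-T$ is a combination of products $F_{j1}F_{k2}F_{l3}$ with coefficients $O(t^d)$. By Assumption 2 each product has bounded density with respect to $F_\theta$. The chi-squared divergence is thus $O(t^{2d})$.

Take $\theta_N=\theta_{x_t}$ with $t$ a small constant times $r_N$. The two laws of the sample are then within $1/3$ in total variation, while $\rho(\theta_N,\theta)\asymp r_N$. Le Cam's two-point inequality gives the result. ∎

### A.3 Proof of Proposition 2

The rank of $A$ is at most $\dim V_1$ and at most $\dim V_2$. If $Y_3$ is binary, all $c_k$ are collinear and Lemma 1(c) gives $\dim V_1=\dim V_2=K$. It remains to prove the first assertion.

Let $\alpha$ and $\beta$ span the linear relations among the $a_k$ and among the $b_k$, each being zero if there is no relation. Let $I$ and $J$ be their supports. By Lemma 1(c), each is either empty or indexes a non-collinear set of points $c_k$.

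**Lemma 2.** *Let $I$ and $J$ be nonempty. Suppose that vectors $p_k,q_l\in V_3$ of mass zero satisfy $(c_l-c_k)\wedge(q_l-p_k)=0$ for all $k\in I$, $l\in J$. Then either the points indexed by $I\cup J$ lie on a plane conic, possibly degenerate, or there is $\kappa$ such that $q_l-p_k=\kappa(c_l-c_k)$ for all these pairs.*

*Proof.* Let $E_I,E_J$ be the direction spaces of the two affine hulls. Both have dimension at least two. Summing the hypothesis against zero-sum weights $\gamma$ on $I$ and $\gamma^*$ on $J$ gives

$$\Big(\sum\gamma_kc_k\Big)\wedge\Big(\sum\gamma^*_lq_l\Big)+\Big(\sum\gamma^*_lc_l\Big)\wedge\Big(\sum\gamma_kp_k\Big)=0.$$

In particular $\sum\gamma_kc_k=0$ implies $\sum\gamma_kp_k=0$, and likewise for $q$. So $p_k=p(c_k)$ and $q_l=q(c_l)$ for affine maps whose linear parts satisfy

$$x\wedge\Lambda_qy+y\wedge\Lambda_px=0,\qquad x\in E_I,\ y\in E_J.\tag{A.1}$$

Wedging with $x$ or $y$ shows that $\Lambda_px,\Lambda_qy\in\operatorname{span}(x,y)$ whenever $x$ and $y$ are independent.

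Suppose $\dim(E_I+E_J)\ge3$. For generic $x$, these spans intersect in $\mathbb Rx$ as $y$ varies. Hence $\Lambda_p=\kappa\,\mathrm{id}$, and (A.1) gives $\Lambda_q=\kappa\,\mathrm{id}$. The vector $q_l-p_k-\kappa(c_l-c_k)$ is then constant and parallel to every $c_l-c_k$, so it is zero.

Otherwise $E_I=E_J=E$ has dimension two, and both linear parts map into $E$. If the affine hulls differ, write $q_l-p_k=\kappa_{kl}(c_l-c_k)$. Reducing modulo $E$ shows that $\kappa_{kl}$ is constant.

If the hulls coincide, $\Gamma(x,y)=(y-x)\wedge(q(y)-p(x))$ is a scalar function of two points in that plane. Its mixed differences vanish by (A.1), and $\Gamma(x,x)=0$. Hence $\Gamma(x,y)=g(y)-g(x)$ for a polynomial $g$ of degree at most two, which is constant on the points of $I\cup J$. If $g$ is not constant on the plane, we have a conic. Otherwise $\Gamma\equiv0$, and expanding $\Gamma(x,x+tv)$ in $t$ gives $p=q$ and $\Lambda_q=\kappa\,\mathrm{id}$. ∎

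**Lemma 3.** *If $I$ and $J$ are nonempty and the decomposition is isolated, the points indexed by $I\cup J$ do not lie on a plane conic.*

*Proof.* Suppose they do, and consider only these types. The conic contains three non-collinear real points. Projectively it is therefore either smooth or a pair of distinct real lines.

In the smooth case, rescale the factors so that $c_k=e_0+z_ke_1+z_k^2e_2$, with independent $e_j$ and distinct real $z_k$. Let $\mathbf a,\mathbf b$ be the matrices with columns $a_k,b_k$, and let $Z=\operatorname{diag}(z_k)$. The terms sum to $\sum_{j=0}^2\mathbf aZ^j\mathbf b'\otimes e_j$.

Since $\mathbf a\alpha=0$ and $\mathbf b\beta=0$, this sum is unchanged when $Z$ is replaced by $Z+t\alpha\beta'$. Diagonalizing the latter gives a nearby real decomposition. If its terms were the original ones, $\mathbf aZ^3\mathbf b'$ would be unchanged too. But that matrix changes by $t(\mathbf aZ\alpha)(\mathbf bZ\beta)'$. This is nonzero, because $Z\alpha$ and $Z\beta$ are not multiples of $\alpha$ and $\beta$.

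Now let the conic be two lines meeting at the projective point $f$. Let group $i=1,2$ contain the types on line $i$ other than at $f$, and put

$$a^{(i)}=\sum_{\text{group }i}\alpha_ka_k,\qquad b^{(i)}=\sum_{\text{group }i}\beta_kb_k.$$

Both $I$ and $J$ meet both groups, so these vectors are nonzero by Lemma 1(c). After rescaling, group $i$ sums to $\mathbf a_i\mathbf b_i'\otimes e_i+\mathbf a_iZ_i\mathbf b_i'\otimes f$, where $Z_i$ is diagonal with distinct entries. Subtracting $t_i\,a^{(i)}\otimes b^{(i)}\otimes f$ only perturbs $Z_i$, so the group keeps a nearby decomposition of the same length.

If no type lies at $f$, then $a^{(2)}=-a^{(1)}$ and $b^{(2)}=-b^{(1)}$, and the subtracted terms cancel when $t_2=-t_1$. If a term $a_0\otimes b_0\otimes f$ is present, it absorbs them provided that

$$a_0\otimes b_0+t_1a^{(1)}\otimes b^{(1)}+t_2a^{(2)}\otimes b^{(2)}$$

has rank one. The three left factors span at most two dimensions, as do the three right factors. The condition is therefore one equation $\gamma_1t_1+\gamma_2t_2+\gamma_3t_1t_2=0$, which has nonzero real solutions arbitrarily near the origin. Every case contradicts isolation. ∎

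To obtain $d=1$ it suffices to show that $x\mapsto T_x$ has injective derivative at zero. Suppose

$$\sum_k(\dot a_k\otimes b_k\otimes c_k+a_k\otimes\dot b_k\otimes c_k+a_k\otimes b_k\otimes\dot c_k)=0,$$

where $\dot b_k$ and $\dot c_k$ have mass zero. Write $\dot a_l=\sum_kP_{kl}a_k$ and $\dot b_k=\sum_lQ_{kl}b_l$. Then there are $\phi_l,\psi_k\in V_3$ with

$$P_{kl}c_l+Q_{kl}c_k+\mathbf 1\{k=l\}\dot c_k=\alpha_k\phi_l+\beta_l\psi_k.$$

We may add multiples of $\alpha$ to the columns of $P$, and multiples of $\beta'$ to the rows of $Q$, so that all $\phi_l,\psi_k$ have mass zero. Taking masses then gives $Q=-P$, whence

$$P_{kl}(c_l-c_k)+\mathbf 1\{k=l\}\dot c_k=\alpha_k\phi_l+\beta_l\psi_k.\tag{A.2}$$

Set $\phi=0$ if $\alpha=0$, and $\psi=0$ if $\beta=0$. If $l\notin J$ and $\phi_l\ne0$, (A.2) puts all points of $I$ on a line through $c_l$, which is impossible. So $\phi$ vanishes outside $J$, and likewise $\psi$ vanishes outside $I$.

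The right side of (A.2) thus has the form $\alpha_k\beta_l(q_l-p_k)$. By Lemmas 2 and 3 it equals $\kappa\alpha_k\beta_l(c_l-c_k)$; this is trivial if $I$ or $J$ is empty. Hence $\dot c_k=0$, and $P-\kappa\alpha\beta'$ is diagonal, with entries $s_k$, say. It follows that $\dot a_k=s_ka_k$ and $\dot b_k=-s_kb_k$. Since $\dot b_k$ has mass zero, $s_k=0$. ∎

### A.4 Details of Example 1

For $\sum\lambda_k=1$, the matrix $\sum\lambda_kb_kc_k'$ has rank one if and only if $\sum\lambda_ku_kv_k'=xy'$, where $x=\sum\lambda_ku_k$ and $y=\sum\lambda_kv_k$. Here

$$x_1=\lambda_3+\lambda_4-\lambda_5,\qquad y_1=x_1+2\lambda_5,\qquad x_2=y_2=\lambda_2+\lambda_3-\lambda_4,$$

and the equations are

$$x_1=x_1y_1,\qquad\lambda_3-\lambda_4=x_1y_2=y_1y_2,\qquad\lambda_2+\lambda_3+\lambda_4=y_2^2.$$

They imply $\lambda_5y_2=0$. If $\lambda_5\ne0$, we get successively $y_2=0$, $\lambda_2=\lambda_3=\lambda_4=0$ and $\lambda_5=1$. If $\lambda_5=0$, then $y_1\in\{0,1\}$. The first case gives the unit vectors $e_1,e_2$, and the second gives $e_3,e_4$.

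The five matrices $b_kc_k'$ are therefore linearly independent, since a relation would give a line of solutions. They are also the only product distributions in their span. As the $a_k$ are independent, every five-term decomposition of $T$ has this same span. So the model is identified.

Along $\lambda=e_1+t(-2,-2,1,1,2)$ we have $\sum\lambda_ku_kv_k'=0$ and $xy'=O(t^2)$. Replace $(a_1,b_1,c_1)$ by $(a_1/\lambda_1,\sum\lambda_kb_k,\sum\lambda_kc_k)$, and $a_k$ by $a_k-\lambda_ka_1/\lambda_1$ for $k\ne1$. The model moves by order $t$ while $T$ moves by $O(t^2)$. Hence $d\ge2$. ∎

### A.5 Proof of Proposition 3

#### A.5.1 Construction

**A subspace problem.** Let $H=(\mathbb R^R)^3$, with elements $h=(w,u,v)$, and identify $W=\{(w,0,0)\}$ with $\mathbb R^R$. Let $D$ be diagonal with entries so far apart that each $D+P_l$ has distinct real eigenvalues $\mu_{li}$, with eigenvectors $\xi_{li}$. Define

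$$Eh=(w,u),\qquad L_lh=\big((D+P_l)w+Q_lu,\ v+S_lu\big).$$

These maps have two properties.

- **(P1)** If $Eh$ and $L_lh$ lie in $EW$, then $h\in W$. If both vanish, then $h=0$.
- **(P2)** If $\tilde W$ is an $R$-dimensional subspace near $W$ and $\dim(E\tilde W+L_l\tilde W)\le R$ for all $l$, then $\tilde W=W$.

The first is immediate. For the second, write $\tilde W=\{(w,Uw,Vw)\}$. The dimension condition reads $V+S_lU=U(D+P_l+Q_lU)$. For $l=1$ it gives $V=UD$, and the remaining conditions become (3.2). Hence $U=V=0$.

**Points in the simplex.** In the open probability simplex of $\mathbb R^3$ choose $f_1,\dots,f_\nu$, no three collinear. Choose lines $\ell_l=f_l+\mathbb R\delta_l$ in the plane of the simplex, each missing the other $f_j$.

Put $p=2(\nu-1)R$. In the open simplex choose a convex polygon with $8p$ vertices that contains the $f_l$ in its interior. Divide the vertices into $p$ blocks $(c_{\sigma k})_{k\in\mathbb Z/8}$, each labeled in cyclic order. After a generic perturbation:

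- no vertex lies on a line $\ell_l$ or on a line through two of the $f_l$;
- no block lies on a conic;
- no cubic contains both a block and three of the $f_l$.

**Core types.** Fix a small $\varepsilon>0$. For $h=(h_1,\dots,h_\nu)\in H^\nu$, let $M(h)$ be the $2\nu R\times3$ matrix whose $l$th group of $2R$ rows is

$$(Eh_l)f_l'+\varepsilon(L_lh_l)\delta_l'.$$

By (P1), $M$ is injective. The space $\{h\in H^\nu:\sum_lh_l=0\}$ splits as $W_0\oplus H_1$, where $W_0$ is its intersection with $W^\nu$ and $H_1$ consists of its elements with zero $w$-coordinates. Let $h^1,\dots,h^p$ be a basis of $H_1$.

There are $\nu R$ core types $(l,i)$. Let $b_{li}$ equal $E\xi_{li}$ in row group $l$ and zero elsewhere, and let $c_{li}=f_l+\varepsilon\mu_{li}\delta_l$. For small $\varepsilon$ these points are distinct and interior to the polygon. For $w\in W_0$ write $w_l=\sum_ia_{li}(w)\xi_{li}$. Then

$$M(w)=\sum_{l,i}a_{li}(w)\,b_{li}c_{li}'.\tag{A.3}$$

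Choose a point of $W_0$ at which no $a_{li}$ vanishes, and choose the signs of the $\xi_{li}$ so that all $a_{li}$ are positive there. A basis $(w^j)$ of $W_0$ near that point has $a_{li}(w^j)>0$ throughout.

**Auxiliary types.** There are $8p$ auxiliary types $(\sigma,k)$. Four consecutive points of a block form a convex quadrilateral, so they satisfy a linear relation with alternating signs. Hence there are nonnegative vectors $q_{\sigma k}\in\mathbb R^8$ with

$$\sum_k(-1)^kq_{\sigma k}c_{\sigma k}'=0,\qquad q_{\sigma k}(j)>0\iff k-j\in\{0,1,2,3\}\pmod 8.$$

The rows $j=0,\dots,4$ of the matrix $(q_{\sigma k}(j))$ are in echelon form. Counting dimensions gives

$$\sum_k(-1)^k\gamma_kq_{\sigma k}=0\iff\gamma_k=g(c_{\sigma k})\text{ for all }k\text{, for some linear form }g.\tag{A.4}$$

Append $p$ blocks of eight *extra rows*, in which $M(h)$ and the $b_{li}$ are zero. Let $b_{\sigma k}$ equal $q_{\sigma k}$ in extra block $\sigma$ and zero in the other extra blocks. Since each block of points spans $\mathbb R^3$, we can choose the first $2\nu R$ coordinates of the $b_{\sigma k}$ so that

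$$\sum_k(-1)^kb_{\sigma k}c_{\sigma k}'=M(h^\sigma).\tag{A.5}$$

Let $T$ be the tensor whose slices along the first index are the *core slices* $M(w^j)$ and the *auxiliary slices* $b_{\sigma k}c_{\sigma k}'$. By (A.3) it has a decomposition with $K=\nu R+8p=(17\nu-16)R$ terms.

#### A.5.2 Local uniqueness

**Lemma 4.** *For small $\varepsilon$, (A.3) is the only real decomposition of the core slices with at most $\nu R$ terms.*

*Proof.* Suppose $\sum\lambda_{li}a_{li}\otimes c_{li}=a\otimes y$ with $|y|=1$. For every linear form $g$ with $g(y)=0$, the form $\sum\lambda_{li}g(c_{li})a_{li}$ vanishes on $W_0$. Equivalently,

$$\phi_l(g)=\sum_i\lambda_{li}g(c_{li})\xi_{li}^*$$

does not depend on $l$, where $(\xi_{li}^*)_i$ is the basis dual to $(\xi_{li})_i$.

Two of $f_1,f_2,f_3$, say $f_1$ and $f_2$, form with $y$ a basis whose determinant is bounded away from zero uniformly in $y$. Taking for $g$ the two forms dual to $f_1,f_2$ in this basis gives

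$$|\lambda_{1\cdot}|+|\lambda_{2\cdot}|\le C\varepsilon(|\lambda_{1\cdot}|+|\lambda_{2\cdot}|).$$

So $\lambda_{1\cdot}=0$, and every $\phi_l(g)$ vanishes. Thus $\lambda_{li}=0$ unless $c_{li}$ is proportional to $y$.

The $a_{li}\otimes c_{li}$ are therefore independent and are, up to scale, the only rank-one elements of their span. The $b_{li}$ are independent too. Any decomposition with at most $\nu R$ terms must then have this same span, and hence the same terms. ∎

**Lemma 5.** *Let $\varepsilon$ be small and let $(\bar a_{li},\tilde c_{li})$ be near $(a_{li},c_{li})$. Suppose that linear forms $u_k$ on $W_0$ and vectors $z_{li}\in\mathbb R^8$ satisfy*

$$\sum_k(-1)^ku_k(w)\,q_{\sigma k}c_{\sigma k}'=\sum_{l,i}\bar a_{li}(w)\,z_{li}\tilde c_{li}'\qquad\text{for all }w\in W_0.$$

*Then the eight forms $u_k$ are equal.*

*Proof.* This is a homogeneous linear system in the differences $u_k-u_0$ and the $z_{li}$. Having only the zero solution is an open condition on its coefficients. It therefore suffices to show that the solution is zero when $\bar a_{li}=a_{li}$ and $\tilde c_{li}=f_l$. The right side is then $\sum_l(Z_lw_l)f_l'$, where $Z_l\xi_{li}=z_{li}$.

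Take any three groups, say $1,2,3$, and let $x_1,x_2,x_3$ be the coordinate forms of the basis $f_1,f_2,f_3$. For $\xi\in W$ let

$$w^{(1)}=(0,\xi,-\xi,0,\dots),\quad w^{(2)}=(-\xi,0,\xi,0,\dots),\quad w^{(3)}=(\xi,-\xi,0,0,\dots).$$

At $w^{(l)}$, the form $x_l$ annihilates each row of the right side. By (A.4) there is a linear form $g_l$ with $u_k(w^{(l)})x_l(c_{\sigma k})=g_l(c_{\sigma k})$ for all $k$. Since the $w^{(l)}$ sum to zero, the cubic

$$g_1x_2x_3+g_2x_1x_3+g_3x_1x_2$$

vanishes on the block. It also vanishes at $f_1,f_2,f_3$, so it is identically zero. Hence $x_l$ divides $g_l$. As $x_l(c_{\sigma k})\ne0$, the value $u_k(w^{(l)})$ does not depend on $k$.

Such vectors span $W_0$, so the $u_k$ are equal and the left side is zero. Evaluating the right side on the same vectors gives $Z_l=0$. ∎

**Lemma 6.** *For small $\varepsilon$, every real $K$-term decomposition of $T$ with factors near the given ones has the same terms.*

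*Proof.* Mark the nearby factors with tildes. The auxiliary slices express the matrices $b_{\sigma k}c_{\sigma k}'$ in terms of all the $\tilde b\tilde c'$, with auxiliary coefficients near the identity matrix. We can solve these equations for the auxiliary $\tilde b\tilde c'$. Substituting in the core slices gives

$$M(w)+\sum_{\sigma,k}(-1)^ku_{\sigma k}(w)\,b_{\sigma k}c_{\sigma k}'=\sum_{l,i}\bar a_{li}(w)\,\tilde b_{li}\tilde c_{li}',\qquad w\in W_0,\tag{A.6}$$

with $u_{\sigma k}$ near zero and $\bar a_{li}$ near $a_{li}$. Lemma 5, applied to the extra rows, gives $u_{\sigma k}=u_\sigma$. By (A.5) the left side of (A.6) is $M(w+\sum_\sigma u_\sigma(w)h^\sigma)$.

*The core types do not move.* Let

$$\tilde W_0=\Big\{w+\sum_\sigma u_\sigma(w)h^\sigma:\ w\in W_0\Big\}.$$

By (A.6), all columns of matrices in $M(\tilde W_0)$ lie in the $\nu R$-dimensional span $\tilde B$ of the $\tilde b_{li}$.

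Let $g_l\ne0$ be orthogonal to $f_l$ and $\delta_l$. For small $\varepsilon$ we have $g_l'c_{ji}\ne0$ when $j\ne l$. So $h\mapsto M(h)g_l$ is injective on $W_0$, and hence on $\tilde W_0$. Its image is a subspace of $\tilde B$ of dimension $(\nu-1)R$ that vanishes in row group $l$. The projection $\tilde B_l$ of $\tilde B$ on that group therefore has dimension at most $R$. It is thus spanned by the projections of $\tilde b_{l1},\dots,\tilde b_{lR}$, and is near $EW$.

By (P1) and semicontinuity of rank, the space

$$\tilde W_l=\{h\in H:\ Eh\in\tilde B_l,\ L_lh\in\tilde B_l\}$$

has dimension at most $R$. It contains the $l$th projection of $\tilde W_0$, so it has dimension exactly $R$ and is near $W$. The sum map $\bigoplus_l\tilde W_l\to H$ vanishes on $\tilde W_0$, which has dimension $(\nu-1)R$. Its image has dimension at most $R$, so all the $\tilde W_l$ coincide. By (P2) they equal $W$, and all $u_\sigma$ vanish. Lemma 4 now shows that each $\tilde b_{li}\tilde c_{li}'$ is a multiple of $b_{li}c_{li}'$.

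*The auxiliary types do not move.* Each auxiliary $\tilde b\tilde c'$ is now a combination of the original matrices,

$$\tilde b\tilde c'=\sum_{l,i}\lambda_{li}b_{li}c_{li}'+\sum_{\sigma,k}(-1)^k\lambda_{\sigma k}b_{\sigma k}c_{\sigma k}'.$$

Let $g_1,g_2$ be independent linear forms vanishing at $\tilde c$. By (A.4), for each block there are linear forms $\gamma_1,\gamma_2$ with $\lambda_{\sigma k}g_i(c_{\sigma k})=\gamma_i(c_{\sigma k})$. The quadratic $g_1\gamma_2-g_2\gamma_1$ vanishes on the block and is therefore zero. Hence $\gamma_i=\kappa_\sigma g_i$, and $\lambda_{\sigma k}=\kappa_\sigma$ unless $c_{\sigma k}$ is proportional to $\tilde c$.

At most one type is exceptional. Moving its excess to the left side and using (A.5) gives $x\tilde c'=M(h)$ for some vector $x$, where

$$h=\sum_\sigma\kappa_\sigma h^\sigma+\Big(\sum_i\lambda_{li}\xi_{li}\Big)_l\in H_1\oplus W^\nu.$$

The rows of $M(h)$ in group $l$ lie in $\operatorname{span}(f_l,\delta_l)$. This plane does not contain $\tilde c$, which is near a vertex of the polygon. So $M(h)=0$, and all $\kappa_\sigma$ and $\lambda_{li}$ vanish. Thus $\tilde b\tilde c'$ is a multiple of an original auxiliary matrix.

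The same argument with $\tilde b=0$ and a generic $\tilde c$ shows that the $K$ original matrices $bc'$ are independent. The first factors are therefore determined as well. ∎

#### A.5.3 Global identification

Change coordinates in the first $2\nu R$ rows so that the $b_{li}$ are unit vectors. Then add to each of these rows a large multiple of the sum of the extra rows. After this invertible change all factors are nonnegative.

**Lemma 7.** *The resulting tensor has only one nonnegative $K$-term decomposition.*

*Proof.* We use the fooling-set argument from communication complexity. To each auxiliary type $(\sigma,k)$ associate the cell formed by its own slice and by row $k$ of extra block $\sigma$. The entry of $T$ there is a positive multiple of $c_{\sigma k}$.

No term of a nonnegative decomposition can be nonzero at two of these $8p$ cells. It would then be nonzero at both crossed cells, and $T$ vanishes at one of them. This is clear for different blocks. Within a block it holds because $k-j$ and $j-k$ cannot both lie in $\{1,2,3\}$ modulo 8.

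A term that is nonzero in an extra row must vanish on the core slices, since those slices are zero in the extra rows. So at most $\nu R$ terms meet the core slices. By Lemma 4 exactly $\nu R$ do, and they agree there with the core terms. Each of the $8p$ cells is then covered by exactly one remaining term, whose third factor must be $c_{\sigma k}$.

Finally, every row of the slice $(\sigma,k)$ is a multiple of $c_{\sigma k}$, which is a vertex of the convex hull of all the third factors. Only the term with that factor can contribute to the slice. This determines all terms. ∎

Scale $T$ to mass one and regard its three indices as $Y_1,Y_2,Y_3$. Let $\theta_\eta$ be the model obtained by independently replacing each of $Y_1$ and $Y_2$, with probability $\eta\in(0,1)$, by a uniform draw from its index set. All conditional probabilities are now positive, so Assumption 2 holds.

Suppose that Assumption 1 failed along a sequence $\eta\to0$. Take observationally equivalent alternatives, which we may assume have the same finite supports, and invert the two noise operators. This gives real decompositions of $T$ that differ from the original. Along a subsequence they converge to a nonnegative decomposition, which is the original one by Lemma 7. This contradicts Lemma 6. Fix a small $\eta$ for which $\theta_\eta$ is identified.

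#### A.5.4 The order

Return to the coordinates of Section A.5.1. With $U=U(t)$, put

$$\iota_tw=(w,Uw,UDw),\qquad X_l(t)=D+P_l+Q_lU.$$

Contact $d$ means that $L_l\iota_t=E\iota_tX_l(t)+O(t^d)$. The matrix $X_l(t)$ has real eigenpairs $(\mu_{li}(t),\xi_{li}(t))$ within $O(t)$ of the original ones. Applying $\iota_t$ componentwise to $w\in W_0$ and expanding in these eigenvectors gives

$$M(\iota_tw)=\sum_{l,i}a^t_{li}(w)\,b_{li}(t)c_{li}(t)'+O(t^d).$$

Here $b_{li}(t)$ equals $(\xi_{li}(t),U\xi_{li}(t))$ in row group $l$, and $c_{li}(t)=f_l+\varepsilon\mu_{li}(t)\delta_l$.

The difference $M(w)-M(\iota_tw)$ lies in $M(H_1)$. By (A.5) it is a combination of the auxiliary matrices with coefficients $O(t)$, which we absorb in their first factors.

We obtain a $K$-term tensor within $O(t^d)$ of $T$, with factors within $O(t)$ of the original ones. Since $|U|\asymp t$, the direction of some $b_{li}$ moves by order $t$. After the transformations of Section A.5.3 all factors are positive for small $t$. Normalizing to mass one gives models $\tilde\theta_t$ with

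$$\rho(\tilde\theta_t,\theta_\eta)\gtrsim t,\qquad\|F_{\tilde\theta_t}-F_{\theta_\eta}\|=O(t^d).$$

Hence $d(\theta_\eta)\ge d$. The movement of order $t$ occurs in the conditional distributions of $Y_2$, so the lower bound applies to conditional moments and not only to type proportions. ∎

### A.6 Proof of Proposition 4

We use the lower bound of Pierre (1992) on the rational index of context-free languages:

> There are a context-free language $\mathcal L$ and $c_0>0$ such that, for every large $n$, some nondeterministic finite automaton with $n$ states accepts a word of $\mathcal L$, and the shortest such word has length $d_n\ge\exp(c_0n^2/\log n)$.

Fix a grammar in Chomsky normal form for the nonempty words of $\mathcal L$, with nonterminals $1,\dots,g$ and start symbol $1$. Let $N_x$ be the zero-one transition matrix of the automaton for the letter $x$. Let $\Delta_{\rm in}$ and $\Delta_{\rm out}$ be the diagonal indicator matrices of its initial and accepting states. Consider the following equations in $n\times n$ matrices $Z_0,\dots,Z_{g+1}$:

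$$GZ_0=Z_0G\quad\text{for }G=\operatorname{diag}(1,\dots,n)\text{ and for }G\text{ the cyclic shift},$$

$$Z_i=\sum_{i\to x}N_xZ_0+\sum_{i\to jk}Z_jZ_k,\qquad i=1,\dots,g,$$

$$Z_{g+1}=Z_1\Delta_{\rm out},\qquad\Delta_{\rm in}Z_{g+1}=0.$$

The sums run over the rules of the grammar.

The first line forces $Z_0=tI$. By the implicit function theorem, the second line has a unique small solution $Z_i(t)$, which is analytic in $t$. By induction on $s$, the coefficient of $t^s$ in $Z_i(t)$ is the sum of $N_{x_1}\cdots N_{x_s}$ over all parse trees of words $x_1\cdots x_s$ from $i$. These matrices are nonnegative, so $\Delta_{\rm in}Z_1(t)\Delta_{\rm out}$ vanishes to order exactly $d_n$. The zero solution of the full system is therefore isolated, and there are approximate solutions of size $t$ with error $O(t^{d_n})$.

It remains to put the system in the form (3.2). Let $Z_{\rm row}$ and $Z_{\rm col}$ be the horizontal and vertical concatenations of the $Z_i$. Each equation above can be written as

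$$SZ_{\rm col}=Z_{\rm row}P+Z_{\rm row}QZ_{\rm col}.$$

Treat $Z_{\rm row}$ and $Z_{\rm col}$ as separate unknowns. The $g+2$ equations that equate their blocks have this form too.

Now set $U=\operatorname{diag}(Z_{\rm row},Z_{\rm col})$, a square matrix of size $R=(g+3)n$. Placing $S,P,Q$ in the upper right blocks of conformably partitioned matrices turns each equation into one of the form (3.2). One more equation $SU=UP$, with $S$ and $P$ the projections on the first row block and the first column block, forces $U$ to be block diagonal.

After adding a trivial equation we have a system with contact $d_n$, whose number of equations $\nu$ depends only on the grammar. Proposition 3 gives a model of order at least $d_n$ with $K=K_0n$ types, where $K_0=(17\nu-16)(g+3)$. ∎
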